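# Oracle Lower Bounds for Minimum Cut and Vertex Cover with Multi-agent Submodular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the model of Goel, Karande, Tripathi and Wang, several agents share the work of building a combinatorial structure. Each has a monotone submodular cost function, accessed by value queries. Those authors gave a $(2\ln n+O(1))$-approximation for vertex cover and proposed minimum cut for further study. We show that the approximability of global minimum cut in simple undirected $n$-vertex graphs is $\log^{2-o(1)}n$ when polynomially many agents are allowed. For some constant $\gamma>0$, ratio $\gamma(\log n/\log\log n)^2$ requires superpolynomially many queries, while a deterministic polynomial time algorithm achieves $O(\log^2 n)$. We also show that the vertex cover algorithm has the optimal leading constant: for every fixed $\epsilon>0$, ratio $(2-\epsilon)\ln n$ requires $\exp(n^{\Omega(1)})$ queries. Both lower bounds are unconditional and hold for randomized algorithms.

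## 1. INTRODUCTION

A covering problem asks for a cheapest member of a collection $C$ of subsets of a ground set $X$. Goel, Karande, Tripathi and Wang [8] studied such problems when the elements are bought from $k$ agents who enjoy economies of scale. Agent $i$ has a cost function $f_i:2^X\to\mathbb R_{\ge0}$ that is normalized ($f_i(\emptyset)=0$), monotone and submodular. A solution is a set $S\in C$ with a partition $S_1,\dots,S_k$ of $S$, and it costs $\sum_i f_i(S_i)$. An algorithm learns the costs through *value queries*, each of which returns one number $f_i(T)$.

We consider two problems in this model. In both, $G=(V,E)$ is a simple undirected graph with $n$ vertices.

- **Submodular Minimum Cut (MS-Cut):** The ground set is $E$. The collection consists of the cuts $\delta(A)$ with $\emptyset\ne A\subsetneq V$, where $\delta(A)$ is the set of edges with exactly one end in $A$. There are no prescribed terminals.
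- **Submodular Vertex Cover (MS-VC):** The ground set is $V$, and the collection consists of the vertex covers of $G$.

**Table I. Multi-agent approximation ratios with polynomially many queries**

| | Earlier lower bound | New lower bound | Upper bound |
|---|---|---|---|
| Minimum Cut | $\Omega(\log n)$, implicit in [8] | $\Omega((\log n/\log\log n)^2)$ | $O(\log^2n)$, Theorem 3.2 |
| Vertex Cover | $\Omega(\log n)$ [8] | $(2-\epsilon)\ln n$ | $2\ln n+O(1)$ [8] |

### 1.1. Motivation

An algorithm in this model has two tasks: it must choose a structure, and it must divide that structure among the agents. The second task alone costs a factor $\Theta(\log n)$ [8], [10]. The vertex cover algorithm of [8] loses a factor 2 in the first task and $\ln n$ in the second. The lower bound in [8] fixes the cover in advance, so it accounts only for the second loss. This leaves open whether the two losses really multiply.

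The question matters more for minimum cut, which the discussion section of [8] names as a problem to study. Paths, matchings and spanning trees all become polynomially hard in this model [8], and so do cuts between two given terminals [13]. We show that the global cut behaves differently. Choosing the cut costs about one logarithm, dividing it costs another, and the two multiply.

### 1.2. Our Results

Our main result, Theorem 3.1, says that ratio $\gamma(\log n/\log\log n)^2$ for MS-Cut requires $n^{\log\log n}$ queries, on instances with at most $n$ agents. It also gives a tradeoff between ratio and queries. For example, ratio $O(\log n)$ requires $n^{\Omega(\log n/\log\log n)}$ queries. Theorem 3.2 gives an $O(\log^2n)$-approximation for any number of agents, so the lower bound is tight up to a factor $O((\log\log n)^2)$.

Theorem 4.1 shows that the constant 2 in the vertex cover algorithm of [8] cannot be reduced, even with $O(\log^2n)$ agents.

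The main difficulty for cuts is that every cut the algorithm can find must be expensive, including those around single vertices and other small sets. We use many agents, each able to cut only the boundary of one box in a Hamming graph. Together they can afford few cuts, and all of those have large sides. One further agent charges a high price for each of these cuts, but gives a secret discount on the boundary of an intersection of a few boxes.

### 1.3. Related Work

We use the method of Svitkina and Fleischer [18] and Goemans et al. [9], which hides a cheap set inside a truncated cardinality function. The covering gadget in Section 2, and its instance over $\mathbb F_2$, are adapted from the appendix of [8]. Elmachtoub, Natura and Neuwohner [5] recently gave a general theorem that turns symmetric allocation instances into oracle lower bounds.

With one agent, vertex cover has a 2-approximation [8], [11], and this is optimal [8]. With many agents it contains set cover, so ratio $(1-\epsilon)\ln n$ is NP-hard [4]. Santiago and Shepherd [16] extended the logarithmic algorithm to hypergraphs. They also bounded the loss from one agent to many for algorithms that round a convex relaxation.

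For $s$–$t$ cuts, Jegelka and Bilmes [13] ruled out ratio $o(\sqrt{n/\log n})$ with one agent. Their instances consist of parallel paths and have cheap global cuts. The single-agent global cut whose cost is the number of edge labels used is known as hedge connectivity. It has an approximation scheme and a quasipolynomial exact algorithm [7]; see [12] for a conditional lower bound and [2] for a polymatroidal generalization. Shortest cycle, the planar dual of global cut, has an approximation scheme for one submodular agent [6].

For MS-Cut, the best earlier lower bound we know is $\Omega(\log n)$. It follows by placing the allocation instance of [8] on the only cut of a graph that has no prohibitively expensive edge.

Our algorithm follows the contraction pattern of Nagamochi and Ibaraki [15]. It uses the greedy allocation rule of [10] with Chvátal's analysis [3], and an entropy argument familiar from the theory of random walks (see [1]).

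## 2. PRELIMINARIES: INFORMATION THEORETIC LOWER BOUNDS

We write $\log$ for $\log_2$, and we measure entropy $\mathrm H$ in nats. A randomized $\alpha$-approximation must return a solution of cost at most $\alpha\cdot\mathrm{OPT}$ with probability at least $1/2$ on every instance. Our lower bounds count queries and allow unlimited computation.

**Lemma 2.1.** *Let $g=(g_1,\dots,g_k)$ be a fixed instance with optimum at least $B$. Let $f=(f_1,\dots,f_k)$ be a random instance on the same collection, whose optimum is always less than $B/\alpha$. Suppose that $\Pr[f_i(S)\ne g_i(S)]\le p$ for all $i$ and $S$. Then an $\alpha$-approximation needs at least $1/(2p)-k$ queries.*

*Proof:* Suppose the algorithm makes at most $Q$ queries. Fix its random bits and run it on $g$. This determines at most $Q$ queries and $k$ output sets. With probability at least $1-(Q+k)p$, the instances agree on all of them. The run on $f$ then returns the same solution, at cost at least $B$, and so fails. Averaging over the random bits gives $(Q+k)p\ge1/2$. ∎

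**Hiding a set.** For a set $P$, a number $\tau\ge0$ and an integer $\lambda\ge\tau$, define
$$\rho_P^{\tau,\lambda}(T)=\min\bigl\{|T\setminus P|+\min\{|T\cap P|,\tau\},\ \lambda\bigr\}.$$
This function is normalized, monotone and submodular. It is at most $\min\{|T|,\lambda\}$, and it is at most $\tau$ on subsets of $P$. Monotonicity gives the following.

**Observation 2.2.** *Let $T'\subseteq T$ have size $\min\{|T|,\lambda\}$. If $|T'\cap P|\le\tau$, then $\rho_P^{\tau,\lambda}(T)=\min\{|T|,\lambda\}$.*

**A covering gadget.** A *$(w,d)$-system* is a family of subsets $J_j$ of a finite set $J$ such that every point lies in at least $w$ members, and covering $J$ takes at least $d$ members. Given integers $k$ and $b$, replace each point by a *block* of $kb$ elements. Let $U$ be the union of all blocks, and let $U_j$ be the union of the blocks of $J_j$.

**Observation 2.3.** *Suppose $U$ is divided among at most $k$ agents, each of whom receives a subset of some $U_j$. Then at least $d$ agents receive $b$ or more elements.*

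Indeed, each block gives at least $b$ elements to some agent, and the sets $J_j$ of these agents cover $J$.

The gadget comes with a *random partition* $(P_j)$ of $U$. Each element $u$ independently chooses a uniform index $j$ with $u\in U_j$ and joins $P_j$. For fixed $j$, fixed $T\subseteq U$ with $|T|\le b$, and $\eta>0$, Hoeffding's inequality gives
$$\Pr\bigl[|T\cap P_j|>(|T|+\eta b)/w\bigr]\le\exp(-2\eta^2b/w^2).\tag{1}$$

## 3. MINIMUM CUT

We prove the lower bound first and then give the algorithm.

### 3.1. Lower Bound

**Theorem 3.1.** *There is a constant $\gamma>0$ such that the following holds for all sufficiently large $n$. Let*
$$\log n\le\alpha\le\gamma\,(\log n/\log\log n)^2 .$$
*Every randomized $\alpha$-approximation for MS-Cut on connected simple graphs with $n$ vertices and at most $n$ agents needs at least*
$$n^{\gamma\log^2 n/(\alpha\log\log n)}\ \ge\ n^{\log\log n}$$
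*value queries.*

Let $r$ be a large power of two, and put
$$q=r^4,\qquad N=q^r,\qquad d=\log N=4r\log r,$$
$$B=dr/32,\qquad t=3d,\qquad K=N^{1/8}.$$
These are all integers, and $r,q,d,B,t$ are polylogarithmic in $N$.

Let $\Gamma$ be the Hamming graph on $W=[q]^r$, in which two words are adjacent if they differ in exactly one coordinate. We call its vertices *nodes* and its edges *links*, to distinguish them from those of the final graph. The *direction* of a link is the coordinate in which its ends differ. We write $\partial D$ for the set of links leaving $D\subseteq W$.

We need two classical isoperimetric facts.

**Lemma 3.1.** *Let $\emptyset\ne D\subseteq W$.*

*(a) If each node of $D$ has at most $r(q-1)/20$ neighbors outside $D$, then $|D|\ge N^{19/20}$.*

*(b) $|\partial D|\ge q\,|D|\,|W\setminus D|/N$.*

*Proof:* (a) Let $x$ be uniform in $D$. Let $L_i\in[1,q]$ be the number of nodes of $D$ that agree with $x$ outside coordinate $i$. Concavity gives $\ln L_i\ge\frac{L_i-1}{q-1}\ln q$, and the hypothesis gives $\sum_i(L_i-1)\ge\frac{19}{20}r(q-1)$. Hence
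$$\ln|D|\ge\sum_i\mathrm H\bigl(x_i\mid (x_j)_{j\ne i}\bigr)=\sum_i\mathbb E\ln L_i\ge\tfrac{19}{20}\,r\ln q .$$

(b) Join each ordered pair of nodes by the path that corrects coordinates from left to right. A link, traversed in a given orientation, lies on $q^{r-1}=N/q$ of these paths. Every path from $D$ to $W\setminus D$ traverses a link of $\partial D$ outwards. ∎

**Boxes.** A *box* is a set $A=\prod_{i=1}^r([q]\setminus Z_i)$ with $|Z_i|=q/r$ for each $i$.

Every node meets at most $q$ links of $\partial A$. A node inside $A$ meets exactly $r\cdot q/r$ of them. A node $x$ outside $A$ has some $x_i\in Z_i$, and can enter $A$ only in direction $i$.

Fix a list of boxes $A_1,\dots,A_{N^2}$. Call a set $D$ with $\emptyset\ne D\subsetneq W$ *affordable* if there is a multiset of at most $B$ indices such that every link of $\partial D$ lies in $\partial A_a$ for at least $d$ members $a$ of the multiset.

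**Lemma 3.2.** *For large $r$ and any list of boxes, there are at most $\exp(N^{1/20})$ affordable sets. The boundary of each contains at least a fraction $N^{-1/20}/r$ of all links.*

*Proof:* Fix a multiset of at most $B$ indices. Call a link *heavy* if it lies in $\partial A_a$ for at least $d$ members $a$. The number of heavy links at a node is at most
$$Bq/d=rq/32\le r(q-1)/20.$$
Delete the heavy links. By Lemma 3.1(a), each remaining component has at least $N^{19/20}$ nodes, so there are at most $N^{1/20}$ components. Any set that this multiset makes affordable is a union of components. The total number of affordable sets is therefore at most
$$(N^2+1)^B\,2^{N^{1/20}}\le\exp(N^{1/20}).$$

If $D$ is affordable, then $D$ and $W\setminus D$ both have at least $N^{19/20}$ nodes, and one of them has at least $N/2$. Lemma 3.1(b) gives $|\partial D|\ge qN^{19/20}/2$. There are fewer than $Nrq/2$ links in all. ∎

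Next we choose a short list of links, called *probes*. Probes are identified by their positions in the list, so repetitions are allowed. A box *touches* a link if it contains at least one of its ends.

**Lemma 3.3.** *For large $r$ there are boxes $A_1,\dots,A_{N^2}$ and probes $e_1,\dots,e_K$ such that:*

*(a) for every affordable $D$, at least $Bt$ probes lie in $\partial D$;*

*(b) for every set of $t$ probes, at most $2N$ of the boxes touch all of them.*

*Proof:* Choose all boxes and probes independently and uniformly. Generate $e_\ell$ by choosing a uniform node $x^\ell$ and then a uniform link at that node. We show that each property holds with probability $1-o(1)$.

(a) Condition on the boxes. By Lemma 3.2, the number of probes in the boundary of a given affordable set is binomial with mean
$$\mu\ge KN^{-1/20}/r=N^{3/40}/r\ge2Bt.$$
By the Chernoff bound, it is less than $Bt$ with probability at most $\exp(-N^{3/40}/(8r))$. There are at most $\exp(N^{2/40})$ affordable sets, so a union bound applies.

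(b) Fix $T\subseteq[K]$ with $|T|=t$. Reveal the $rt$ symbols $x_i^\ell$, for $\ell\in T$ and $i\in[r]$, one at a time. Given the past, a symbol repeats an earlier symbol in the same coordinate with probability at most $t/q\le q^{-1/2}$. So the probability of $rt/2$ or more repeats is at most $2^{rt}q^{-rt/4}$. There are at most $K^t=q^{rt/8}$ choices of $T$, and $(2q^{-1/8})^{rt}=o(1)$. Thus, with probability $1-o(1)$, every $T$ yields at least $rt/2$ distinct pairs $(i,x_i^\ell)$. Condition on probes with this property.

If a box touches $e_\ell$, then $x_i^\ell\notin Z_i$ for every $i$ other than the direction of $e_\ell$. To touch all probes in $T$, it must therefore satisfy at least $rt/2-t\ge rd$ distinct conditions of the form $z\notin Z_i$. The sets $Z_i$ are independent, and each avoids $s$ given symbols with probability at most $(1-1/r)^s$. So a random box touches all of $T$ with probability at most $e^{-d}\le1/N$.

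By the Chernoff bound, more than $2N$ of the $N^2$ boxes do so with probability at most $e^{-N/3}$. A union bound over the $\exp(O(\log^2N))$ choices of $T$ completes the proof. ∎

*Proof of Theorem 3.1:* Let $r$ be the largest power of two with $N^9\le n$. Doubling $r$ at most triples $d$, so $N\ge n^{1/27}$. Also $r\le d\le\log n$. Hence
$$B=\frac{d^2}{128\log r}\ge\gamma_0\frac{\log^2n}{\log\log n}$$
for an absolute constant $\gamma_0>0$. Put $\gamma=\gamma_0/1000$ and $c=\lfloor B/(6\alpha)\rfloor$. The bounds on $\alpha$ give
$$c\ge\frac B{12\alpha}\ge36\log r,\qquad c<r,\qquad \alpha(4c+1)<B.\tag{2}$$

Fix boxes and probes as in Lemma 3.3. For the covering gadget, take $J=\mathbb F_2^d\setminus\{0\}$, and let $J_j=\{z\in J:\langle j,z\rangle=1\}$ for $j\in J$. Every point lies in $N/2$ of these sets. Fewer than $d$ linear forms have a common nonzero root, so this is an $(N/2,d)$-system. Build $U$ with
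$$k=N^2(N-1)+1,\qquad b=N^3.$$

**The graph.** Replace each node $x$ by a *cluster* of vertices $\{x\}\times(U\sqcup[K])$. There are three kinds of edges.

- The vertices of each cluster are joined by a path of *internal edges*.
- For each link $e=xy$ and each $u\in U$, the edge $(e,u)$ joins $(x,u)$ to $(y,u)$. These edges form the *bundle* of $e$.
- For each probe $e_\ell=xy$, a *probe edge* joins $(x,\ell)$ to $(y,\ell)$.

The graph is simple and connected, and has $N(|U|+K)\le N^9$ vertices. Lengthen one internal path to reach exactly $n$ vertices.

**The agents.** There are $k\le n$ agents, each with a *territory*. Agent $0$ has the set $X_0$ of probe edges. For $a\in[N^2]$ and $j\in J$, agent $(a,j)$ has
$$X_{a,j}=\{(e,u):e\in\partial A_a,\ u\in U_j\}.$$
Let $\pi_{a,j}(S)$ be the set of $u$ such that $(e,u)\in S\cap X_{a,j}$ for some $e$. The fixed instance is
$$g_0(S)=B|S\setminus X_0|+\tfrac1t\min\{|S\cap X_0|,\ Bt\},$$
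$$g_{a,j}(S)=B|S\setminus X_{a,j}|+\tfrac1b\min\{|\pi_{a,j}(S)|,\ b\}.$$

For the random instance, draw the partition $(P_j)$ of $U$. Also draw $a_1,\dots,a_c$ independently and uniformly from $[N^2]$. Let
$$A^*=A_{a_1}\cap\dots\cap A_{a_c},$$
and let $R$ be the set of probe edges whose links lie in $\partial A^*$. Define
$$f_0(S)=B|S\setminus X_0|+\tfrac1t\,\rho_R^{\,t,\,Bt}(S\cap X_0),$$
$$f_{a,j}(S)=B|S\setminus X_{a,j}|+\tfrac1b\,\rho_{P_j}^{\,4b/N,\,b}(\pi_{a,j}(S)).$$
The maps $\pi_{a,j}$ preserve unions, and composition with such a map preserves monotone submodularity. So all these functions are normalized, monotone and submodular.

**Every solution of $g$ costs at least $B$.** Suppose a solution costs less. Then each agent receives only edges in her territory. In particular no internal edge is cut, so the cut comes from a set of nodes $D$ with $\emptyset\ne D\subsetneq W$.

Call agent $(a,j)$ *saturated* if her share $S$ has $|\pi_{a,j}(S)|\ge b$. Each saturated agent costs 1, so there are fewer than $B$ of them.

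For $e\in\partial D$, the bundle of $e$ is a copy of $U$, divided among agents $(a,j)$ with $e\in\partial A_a$. By Observation 2.3, at least $d$ of these agents are saturated. The multiset of first indices of the saturated agents therefore shows that $D$ is affordable.

By Lemma 3.3(a), the cut contains at least $Bt$ probe edges. They all go to agent $0$, at cost $B$. This is a contradiction.

**The optimum of $f$ is at most $4c+1$.** Since $c<r$, the boxes $A_{a_1},\dots,A_{a_c}$ together exclude fewer than $q$ symbols in each coordinate. So $A^*$ is nonempty, and it is clearly not all of $W$. Take the cut around its clusters.

Each link $e\in\partial A^*$ lies in $\partial A_{a_i}$ for some $i$. Give the edge $(e,u)$ to the agent $(a_i,j)$ with $u\in P_j$. This uses at most $cN$ agents, each at cost at most $4/N$. The probe edges in the cut form the set $R$, and $f_0(R)\le1$. The total is at most $4c+1$, which is less than $B/\alpha$ by (2).

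**A fixed query rarely distinguishes $f$ from $g$.** For agent $(a,j)$, apply Observation 2.2 and inequality (1) with $w=N/2$ and $\eta=1$. The two answers differ with probability at most $e^{-8N}$.

For agent $0$, Observation 2.2 reduces the question to bounding $\Pr[|T'\cap R|>t]$ for a fixed set $T'$ of at most $Bt$ probe edges. A link of $\partial A^*$ is touched by every one of $A_{a_1},\dots,A_{a_c}$. By Lemma 3.3(b), any $t$ given probe edges all lie in $R$ with probability at most $(2/N)^c$. Since $\binom{Bt}{t}\le(eB)^t\le r^{3t}$, we obtain from (2)
$$\Pr[|T'\cap R|>t]\le r^{9d}\,(2/N)^c\le N^{9\log r}\,N^{-3c/4}\le N^{-c/2}.$$

As $c<r$, we also have $e^{-8N}\le N^{-c/2}$. By Lemma 2.1, the number of queries is at least
$$\tfrac12N^{c/2}-k\ \ge\ N^{c/3}\ \ge\ n^{c/81}\ \ge\ n^{\gamma\log^2n/(\alpha\log\log n)}.\qquad∎$$

### 3.2. Upper Bound

**Theorem 3.2.** *For any number of agents, MS-Cut has a deterministic polynomial time algorithm with ratio $4\lceil2\ln n\rceil(1+\ln|E|)=O(\log^2n)$.*

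We may assume that $G$ is connected. Put $T=\lceil2\ln n\rceil$ and $\Lambda=1+\ln|E|$. The first ingredient is the usual greedy allocation, together with its prices.

**Lemma 3.4.** *Given $F\subseteq E$, one can compute in polynomial time a vector $y\in\mathbb R_{\ge0}^F$ and an allocation of $F$ of cost at most $y(F)$, such that $y(S)\le\Lambda f_i(S)$ for every agent $i$ and every $S\subseteq F$.*

*Proof:* Repeatedly choose an agent $i$ and a nonempty set $S$ of unallocated edges of $F$ that minimize $f_i(S)/|S|$. This takes polynomially many submodular minimizations [17]. Give $S$ to $i$, and set $y_e=f_i(S)/|S|$ for $e\in S$. By subadditivity, the allocation costs at most $y(F)$.

Now fix any $i$ and $S\subseteq F$, and order $S$ by time of allocation. At the start of the step that allocates its $j$th edge, at least $|S|-j+1$ edges of $S$ are unallocated. By monotonicity, that edge has price at most $f_i(S)/(|S|-j+1)$. Summing over $j$ gives the claim. ∎

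The second ingredient finds two states of a Markov chain that cannot be separated unless some state is likely to cross the separation.

**Lemma 3.5.** *Let $M$ be a stochastic matrix with zero diagonal on at most $n$ states. One can find in polynomial time two distinct states $u,v$ with the following property. For every bipartition separating $u$ from $v$, there is a state from which one step changes sides with probability at least $1/(4T)$.*

*Proof:* Write $\mu_s^x=M^s(x,\cdot)$. Let $X_0,\dots,X_T$ be a walk from a fixed state. We have $\mathrm H(X_T\mid X_0)\le\ln n$ and $\mathrm H(X_T\mid X_T)=0$. So for some $j<T$,
$$\mathrm H(X_T\mid X_j)-\mathrm H(X_T\mid X_{j+1})\le\frac{\ln n}T\le\frac12 .$$
By the Markov property, the left side equals
$$\mathbb E\,\mathrm{KL}\bigl(\mu_s^{X_{j+1}}\,\big\|\,\mu_{s+1}^{X_j}\bigr),\qquad s=T-j-1.$$
Since $X_j\ne X_{j+1}$, Pinsker's inequality gives states $u\ne v$ for which $\mu_{s+1}^u$ and $\mu_s^v$ have total variation distance at most $1/2$. We find a triple $(u,v,s)$ with this property and $s<T$ by computing the powers of $M$.

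Let $A$ contain $u$ but not $v$. Let $\varepsilon$ be the largest probability, over all states, of changing sides in one step. Then $\mu_{s+1}^u(A)\ge1-T\varepsilon$ and $\mu_s^v(A)\le T\varepsilon$. Hence $1-2T\varepsilon\le1/2$, which gives $\varepsilon\ge1/(4T)$. ∎

*Proof of Theorem 3.2:* Maintain a partition of $V$, starting with singletons. While there are at least two parts, perform the following steps.

**Pricing Step:** For each part $x$, apply Lemma 3.4 to $\delta(x)$ and record the allocation. Let $y^x$ be the prices, and let $Y_x=y^x(\delta(x))$. If $Y_x=0$, return that allocation.

**Contraction Step:** For distinct parts $x,x'$, let $M(x,x')$ be the total $y^x$-price of the edges between them, divided by $Y_x$. Merge the two parts that Lemma 3.5 gives for $M$.

At the end, return the cheapest recorded allocation.

**Analysis:** Let $\delta(A)$, divided as $S_1,\dots,S_k$, be an optimal solution. Unless the algorithm stops with a solution of cost zero, there is a first iteration that merges parts from opposite sides of this cut. At the start of that iteration, every part lies on one side. By Lemmas 3.5 and 3.4, some part $x$ satisfies
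$$\frac{Y_x}{4T}\le y^x\bigl(\delta(x)\cap\delta(A)\bigr)=\sum_iy^x\bigl(\delta(x)\cap S_i\bigr)\le\Lambda\sum_if_i(S_i).$$
The allocation recorded for $x$ therefore costs at most $4T\Lambda\cdot\mathrm{OPT}$. ∎

## 4. VERTEX COVER

The algorithm of [8] has ratio $2(1+\frac12+\dots+\frac1n)$. To match it we hide two things at once: the cover, and its division among the agents.

**Theorem 4.1.** *For every fixed $\epsilon\in(0,1)$ there is $\eta>0$ such that, for all sufficiently large $n$, every randomized $(2-\epsilon)\ln n$-approximation for MS-VC needs at least $\exp(n^{\eta/2})$ value queries. This holds on bipartite graphs with $\lceil\ln^2n\rceil$ agents.*

*Proof:* Let $\eta>0$ be a small constant, and put
$$k=\lceil\ln^2n\rceil,\qquad L=b=\lceil n^\eta\rceil,\qquad N=\lfloor n^{1-3\eta}\rfloor,$$
$$w=(1-\eta)\eta k,\qquad d=\lfloor(1-\eta)^2\eta^{-1}\ln N\rfloor .$$

The standard random construction gives a $(w,d)$-system of $k$ sets on $N$ points. Put each point in each set independently with probability $\eta$. A given point lies in fewer than $w$ sets with probability at most $e^{-\eta^3k/2}=o(1/N)$. Any $d$ given sets miss a given point with probability $(1-\eta)^d\ge N^{-(1-\eta)}$. So they cover all points with probability at most $\exp(-N^\eta)=o(k^{-d})$. Union bounds show that the system exists. Build $U$ from it with parameters $k$ and $b$.

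**The graph.** Take $L$ disjoint complete bipartite graphs, each of whose two *sides* is a copy of $U$. This uses $2LNkb\le n$ vertices. Add isolated vertices to reach $n$. Every vertex cover contains a whole side of each of the $L$ graphs.

**The agents.** The territory $X_j$ of agent $j$ consists of the copies of $U_j$ in all $2L$ sides. When $j$ is understood, let $S_\sigma\subseteq U_j$ denote the part of $S\cap X_j$ in side $\sigma$. The fixed instance is
$$g_j(S)=d\,|S\setminus X_j|+\frac1{Lb}\min\Bigl\{\sum_\sigma\min\{|S_\sigma|,b\},\ Lb\Bigr\}.$$

For the random instance, draw the partition $(P_j)$. Independently *select* a uniform side of each of the $L$ graphs. Let $R_j$ consist of the copies of $P_j$ in the selected sides. Put
$$\tau=\frac{(1+\eta)b}w,\qquad\theta=\frac{(\frac12+2\eta)Lb}w,\qquad F_j(S)=\sum_\sigma\rho_{P_j}^{\tau,b}(S_\sigma),$$
$$f_j(S)=d\,|S\setminus X_j|+\frac1{Lb}\min\bigl\{F_j(S),\ \theta+F_j(S\cup R_j)-F_j(R_j),\ Lb\bigr\}.$$

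The minimum of two submodular functions whose difference is monotone is submodular [14]. Here $F_j(S)-F_j(S\cup R_j)$ is nondecreasing, because $F_j$ is monotone and submodular. Applying this fact to the first two terms, and then to their minimum and the constant $Lb$, shows that $f_j$ is submodular. It is also normalized and monotone, and $f_j\le g_j$.

**The optima.** In $g$, a solution that gives an agent a vertex outside her territory costs at least $d$. For any other solution, fix a set $\Sigma$ of $L$ sides contained in the cover. An agent with share $S$ costs at least
$$\frac1{Lb}\sum_{\sigma\in\Sigma}\min\{|S_\sigma|,b\}.$$
Sum this over the agents. By Observation 2.3, each side in $\Sigma$ contributes at least $d/L$. So the optimum of $g$ is at least $d$.

In $f$, the sets $R_1,\dots,R_k$ partition a vertex cover. Their total cost is at most
$$\frac{k\theta}{Lb}=\frac{\frac12+2\eta}{(1-\eta)\eta}.$$
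The ratio of the two bounds is $(2-O(\eta))\ln n$, which exceeds $(2-\epsilon)\ln n$ when $\eta$ is small.

**A fixed query rarely distinguishes $f$ from $g$.** Fix $j$ and $S$. Vertices outside $X_j$ contribute equally to both functions, so assume $S\subseteq X_j$. We can remove vertices, without changing $g_j(S)$, until $|S_\sigma|\le b$ for all $\sigma$ and $|S|\le Lb$. Since $f_j$ is monotone and $f_j\le g_j$, it suffices to prove equality for this smaller set. For it, $g_j(S)=|S|/(Lb)$.

By (1) and Hoeffding's inequality, both of the following hold except with probability at most $p=2Le^{-2\eta^2b/w^2}+e^{-2\eta^2L}$:
$$|S_\sigma\cap P_j|\le\frac{|S_\sigma|+\eta b}w\ \text{ for all }\sigma,\qquad\quad\sum_{\sigma\text{ selected}}|S_\sigma|\le(\tfrac12+\eta)Lb .$$
The first gives $|S_\sigma\cap P_j|\le\tau$, and hence $F_j(S)=|S|$. Together with $|S_\sigma|\le b$, it also gives
$$\rho_{P_j}^{\tau,b}(S_\sigma\cup P_j)-\rho_{P_j}^{\tau,b}(P_j)\ \ge\ \min\{|S_\sigma\setminus P_j|,\ b-\tau\}\ \ge\ |S_\sigma|-\frac{|S_\sigma|+\eta b}w .$$
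Sum this over the selected sides, and add $|S_\sigma|$ for each other side. The result is
$$F_j(S\cup R_j)-F_j(R_j)\ge|S|-\frac{(\frac12+\eta)Lb+\eta Lb}{w}=|S|-\theta .$$
Thus $f_j(S)=|S|/(Lb)=g_j(S)$.

Finally, $p\le\exp(-n^{\eta-o(1)})$, and Lemma 2.1 completes the proof. ∎

**Remark:** For fixed $\beta\ge2$, use complete $\beta$-partite $\beta$-uniform hypergraphs instead. There are then $\beta L$ sides, and $\frac12$ becomes $\frac1\beta$ throughout. The same proof gives the lower bound $(\beta-\epsilon)\ln n$. So the product in the $O(\beta\log n)$ ratio of [16] is necessary.

## 5. DISCUSSION

In both problems, the loss from choosing a structure multiplies the loss from dividing it. For vertex cover this determines the ratio up to lower order terms. For minimum cut a factor $O((\log\log n)^2)$ remains, and we do not know which bound is closer to the truth. In our construction, one factor $\log\log n$ comes from the alphabet size of the Hamming graph. The other comes from the number of boxes that must be intersected.

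The lower bound for cuts uses polynomially many agents, and says nothing about a bounded number of them. Its query bound is also only quasipolynomial. It would be interesting to know how many agents are needed for a superlogarithmic lower bound, and whether quasipolynomially many queries suffice for ratio $O(\log n)$.

## REFERENCES

[1] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

[2] K. Chandrasekaran, C. Chekuri, and W. Zhu. A polymatroidal perspective on random contraction. arXiv:2609.04521, 2026.

[3] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4, 1979.

[4] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[5] A. N. Elmachtoub, B. Natura, and M. Neuwohner. Settling the approximability of submodular facility location. arXiv:2610.18828, 2026.

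[6] F. V. Fomin, P. A. Golovach, T. Korhonen, D. Lokshtanov, and G. Stamoulis. Shortest cycles with monotone submodular costs. arXiv:2211.04797, 2022.

[7] M. Ghaffari, D. R. Karger, and D. Panigrahi. Random contractions and sampling for hypergraph and hedge connectivity. In *SODA*, 2017.

[8] G. Goel, C. Karande, P. Tripathi, and L. Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. In *FOCS*, 2009.

[9] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

[10] A. Hayrapetyan, C. Swamy, and É. Tardos. Network design for information networks. In *SODA*, 2005.

[11] S. Iwata and K. Nagano. Submodular function minimization under covering constraints. In *FOCS*, 2009.

[12] L. Jaffke, P. T. Lima, T. Masařík, M. Pilipczuk, and U. S. Souza. A tight quasi-polynomial bound for global label min-cut. In *SODA*, 2023.

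[13] S. Jegelka and J. A. Bilmes. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Mathematical Programming*, 162:241–282, 2017.

[14] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[15] H. Nagamochi and T. Ibaraki. Computing edge-connectivity in multigraphs and capacitated graphs. *SIAM Journal on Discrete Mathematics*, 5, 1992.

[16] R. Santiago and F. B. Shepherd. Multi-agent submodular optimization. In *APPROX*, 2018. arXiv:1803.03767.

[17] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80, 2000.

[18] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40, 2011.
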